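# The Price of Not Knowing the Node Density in CSMA: A Sharp Throughput–Waiting Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A CSMA backoff table assigns a contention window to each collision count. Hao, Li and Duan predict this table by in-context learning (ICL) because the node density is unknown. We determine what is lost if a single table must serve all densities in a range of ratio $R$. The loss in throughput can be made small: with $K$ backoff stages, its minimax value is of order $(\ln R/K)^2$. The real price is waiting time. If a table achieves a fraction $1-\varepsilon$ of the optimal throughput on the whole range, then at some density the median node waits $R^{\theta-o(1)}$ times longer than it would if the density were known. The exponent $\theta$ is explicit and of order $\varepsilon^{-1/2}$, and polynomial backoff of degree about $\theta\ln R$ attains it. We deduce how much information any ICL prompt must carry to avoid this price. The results concern the exact Markov chain with uniform timers and assume no decoupling. They require a large initial window, a small $\varepsilon$, and collisions that last at least 76 idle slots.

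## 1 Introduction

A CSMA node whose packet has collided $k$ times draws its next timer from a window of $W_k$ slots. The best table $(W_0,\dots,W_K)$ depends on the number $N$ of contending nodes. Hao, Li and Duan [1] argue that a table tuned to a wrong estimate of $N$ loses throughput, and they train a transformer to predict the table from a prompt. They measure its quality by Bianchi's formula [2], which assumes that attempts collide independently with a constant probability.

A fixed table already adapts, however, because a crowded channel pushes nodes to larger windows. Under Bianchi's assumption, exponential backoff with a tuned factor approaches the optimal throughput as $N\to\infty$ [3], but its access delay is heavy-tailed [4]. Sun and Dai [5] relate this tension to the growth rate of the windows and recommend polynomial backoff. For the exact chain with geometric timers, Combes, Mathieu and Bonald [6] show that exponential backoff can shut out part of the nodes for long periods. These works do not give the best trade-off over all tables. That is the baseline a learned optimizer has to beat, so we ask:

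- *Q1. How well can one table serve a whole range of node densities?*

A lower bound over all tables cannot simply be read off Bianchi's formula, because the formula can fail even for increasing windows [10]. Its classical steady-state justifications use geometric timers. They also assume either two stages [8] or attempt probabilities of at most $1/N$ in every stage [7, 9]. The tables that are optimal here have many stages, and their first windows are far smaller than $N$. We therefore also need to know:

- *Q2. Can a table of unusual shape do better on the real channel than the formula predicts?*

There are two difficulties. First, windows may differ by arbitrary factors, so the chain has no single time scale. Second, the success rate decreases with the load once the load exceeds one. An overload could then empty the early stages, make the load collapse, and start an oscillation.

Our results are as follows. Write $p_-<p_+$ for the two collision probabilities at which the formula gives a fraction $1-\varepsilon$ of its maximum.

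- *Decoupling for tables of any shape.* For every nondecreasing table whose predicted collision probability is bounded away from zero and at most $1/7$, the formula is accurate to $O(\sqrt{\ln W_0/W_0})$ for fixed $K$ (Theorem 5.1). Every nearly optimal table is of this kind (Lemma 5.2).
- *The exact reach of one table.* We find the largest ratio of densities that $K$ stages can serve with loss $\varepsilon$ (Theorem 5.3).
- *A sharp waiting exponent.* The least possible worst-case median wait is $R^{\theta+o(1)}N$ slots, where $\theta=1/\ln(\ln p_-/\ln p_+)$. Polynomial backoff attains it (Theorem 5.5). This is our main result.
- *Extension to prompts.* A matching information bound holds for every optimizer, whatever its architecture and the errors in its prompt (Theorem 6.1).

Section 2 gives the model and Section 3 the benchmarks. Section 4 analyzes the exact channel, and Section 5 derives the trade-offs. Section 6 treats prompts and Section 7 concludes. Proofs are in the appendices.

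## 2 System Model and Problem Formulation

There are $N$ saturated nodes on one channel. A *table with cap $K\ge1$* is a sequence of integers $2\le W_0\le\dots\le W_K$. Put $W_k=W_K$ for $k>K$, and let $w_k=(W_k+1)/2$ and $w_{-1}=0$. As in Bianchi's chain [2], timers advance once per slot, and a slot is an idle period, a success or a collision.

i) A node that attempts alone succeeds and enters stage $0$.

ii) A node that collides in stage $k$ enters stage $\min(k+1,K)$.

iii) A node entering stage $k$ in slot $t$ draws an independent timer $\tau$, uniform on $\{1,\dots,W_k\}$. It next attempts in slot $t+\tau$.

This is a finite Markov chain. We work with a stationary version indexed by $t\in\mathbb Z$, and our statements hold for every stationary law.

Let $P_\sigma,P_s,P_c$ be the probabilities of the three slot types and $T_\sigma,T_s,T_c$ their durations. With payload time $T_P$, the throughput is
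$$U=\frac{T_PP_s}{T_\sigma P_\sigma+T_sP_s+T_cP_c}.$$

Let $d$ be the least integer such that the expected number of distinct nodes succeeding in $d$ consecutive slots is at least $N/2$. Thus $d$ is the median time that a random node waits for its next success. The *waiting factor* is $V=d/N$. It is at least $1/2$.

The designer knows an integer $\underline N$ and a ratio $R$, and knows only that $N\in[\underline N,R\underline N]$. The problem is to choose one table that keeps $U$ large and $V$ small on this whole range.

The durations are fixed throughout, and constants may depend on them. We write $\|\cdot\|_m$ for the $L^m$ norm, and
$$\gamma(y)=1-e^{-y},\qquad S(y)=ye^{-y},\qquad \ell=\ln(7/6),$$
so that $\gamma(\ell)=1/7$.

## 3 Benchmarks: Fixed-Point Model & Known Node Density

If attempts collided independently with probability $p$, the fraction made in stage $k$ would be $\pi_k(p)=(1-p)p^k$ for $k<K$, and $\pi_K(p)=p^K$. The mean timer would be
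$$\bar w(p)=\sum_{k=0}^K\pi_k(p)w_k=\sum_{k=0}^K(w_k-w_{k-1})p^k .$$
This polynomial has nonnegative coefficients. Hence there is a unique $g>0$ with
$$g\,\bar w(p)=N,\qquad p=\gamma(g).\tag{1}$$
We call $g$ the *nominal load*. Equation (1) is the large-window form of Bianchi's fixed point. The predicted throughput is
$$u(g)=\frac{T_P}{h(g)},\qquad h(y)=T_s-T_c+\frac{T_\sigma+(e^y-1)T_c}{y}.$$

We have $h''>0$, and the minimizer $g^*$ of $h$ solves $1-(1-g^*)e^{g^*}=T_\sigma/T_c$. Put $U^*=u(g^*)$ and $\varepsilon_0=1-u(\ell)/U^*$.

**Assumption 1.** $T_c\ge76\,T_\sigma$ and $0<\varepsilon<\varepsilon_0$.

This assumption is in force from now on. It gives $g^*<\ell$, since $1-(1-\ell)e^\ell>1/76$.

A table is *$\varepsilon$-efficient at $N$* if its true throughput satisfies $U\ge(1-\varepsilon)U^*$. Let $g_-<g_+<\ell$ be the two solutions of $u(g)=(1-\varepsilon)U^*$, and define
$$p_\pm=\gamma(g_\pm),\qquad \lambda_\pm=\ln\frac1{p_\pm},\qquad \theta=\frac1{\ln(\lambda_-/\lambda_+)}.$$
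As $\varepsilon\to0$ we have $g_+-g_-=\Theta(\sqrt\varepsilon)$, so $\theta=\Theta(\varepsilon^{-1/2})$.

The experiments of [1] use $(T_\sigma,T_s,T_c)=(50,8982,8783)\,\mu s$. There $g^*\approx0.103$ and $\varepsilon_0\approx0.84\%$.

When the density is known, throughput and waiting time do not conflict.

**Proposition 3.1.** *As $N\to\infty$, the constant table $W_k=\lceil2N/g^*\rceil$ has $U\to U^*$ and $V\le2/g^*+o(1)$. For fixed $K$, every sequence of tables and densities with $W_0\to\infty$ has $\limsup U\le U^*$.*

The proof is in Appendix F.

## 4 Analysis of the Exact Channel

We bound the true load from below in four steps. Comparing the system with an equilibrium at its lowest load is an idea from [7, 9]. There the load never exceeds one, so $S$ is increasing. Steps II and III replace that hypothesis.

Fix $B\ge1$, assume $N\le BW_K$, and put $\delta=\sqrt{\ln W_0/W_0}$. The symbol $\mathcal O(\delta)$ denotes a random variable whose $L^m$ norm, for every $m$, is at most $\delta$ times a constant depending only on $m,K,B$. By Minkowski's inequality, an average of such variables with deterministic weights is again $\mathcal O(\delta)$.

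### 4.1 Step I: Window Loads

For stage $k$ and slot $t$, define:

- $n_k(t)$, the number of nodes in the stage at the start of the slot;
- $X_k(t)$ and $Y_k(t)$, the numbers of their attempts and successes in the slot;
- $I_k(t)$, the number of stage-$k$ timers drawn in the slot.

Let $\omega_k(r)=1-(r-1)/W_k$, and define the averages
$$A_kf(t)=\frac1{W_k}\sum_{r=1}^{W_k}f(t-r),\qquad F_kf(t)=\frac1{W_k}\sum_{r=1}^{W_k}\omega_k(r)f(t-r).$$
The *stage loads* are $a_k=A_kI_k$, and the *load* is $G=\sum_{k\le K}a_k$. Writing $\bar a_k=\mathbb Ea_k$, we have the exact relations
$$n_k\le W_ka_k,\qquad \mathbb En_k=w_k\bar a_k,\qquad \mathbb EX_k=\mathbb EI_k=\bar a_k .$$
The smoothed inflows are
$$J_0=S(G),\qquad J_k=\gamma(G)a_{k-1}\ \ (0<k<K),\qquad J_K=\gamma(G)(a_{K-1}+a_K).$$

**Lemma 4.1.** *(i) The norms $\|a_k\|_m$, $\|X_k\|_m$ and $\|I_k\|_m$ are bounded in terms of $m,K,B$.*

*(ii) $n_k/W_k=F_kI_k+\mathcal O(\delta)$.*

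*(iii) Let $\zeta$ be any of $X_k-a_k$, $\ Y_k-a_ke^{-G}$, $\ I_k-J_k$ and $\mathbf 1\{\text{idle}\}-e^{-G}$. For an interval $Q$ of at least $W_0$ slots and deterministic weights $|\nu_t|\le1$,*
$$\frac1{|Q|}\sum_{t\in Q}\nu_t\zeta(t)=\mathcal O(\delta).$$

*Proof.* See Appendix A.

In particular,
$$a_k=A_kJ_k+\mathcal O(\delta),\qquad n_k/W_k=F_kJ_k+\mathcal O(\delta).\tag{2}$$
Since $S\le1/e$, induction gives
$$J_k,\ a_k\le1/e+\mathcal O(\delta)\qquad(k<K).\tag{3}$$
Put $G_k=\sum_{j=k}^Ka_j$. Taking expectations in (iii) gives
$$\mathbb EG_{k+1}=\mathbb E[\gamma(G)G_k]+O(\delta)\quad(k<K),\qquad U=\frac{T_P\,\mathbb ES(G)}{\mathbb E[S(G)h(G)]}+O(\delta).\tag{4}$$
Here $Sh$ is the mean slot length under Poisson attempts. It is Lipschitz and bounded away from zero.

### 4.2 Steps II & III: Slow Descent and Compensation

Let $\Sigma_i=W_0+\dots+W_{i-1}$, the longest time a packet can take to make $i$ attempts. The load cannot fall far in that time, whatever the table.

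**Lemma 4.2.** *Uniformly in $i\ge1$ and $0\le s\le\Sigma_i$,*
$$G(t)\le4G(t+s)+1+4i/e+\mathcal O(\delta).$$

*Proof.* See Appendix B.

Few packets start during an overload, because there are few successes. By Lemma 4.2, those that do start meet a high load on their first attempts, so more of them reach the later stages. The next lemma shows that the second effect outweighs the first. Put $\tilde\gamma=\min(\gamma,2/3)$.

**Lemma 4.3.** *Let $k\ge0$ and $0\le l\le\ell$. Suppose that $y_0,\dots,y_k\ge l$, that $y_{k+1}\le\ell$, and that $y_0\le4y_i+1+4i/e$ for $1\le i\le k+1$. Then*
$$S(y_0)\prod_{i=1}^k\tilde\gamma(y_i)\ge S(l)\gamma(l)^k .$$

*Proof.* See Appendix C.

### 4.3 Step IV: Contraction

If the past load was at least $l$ and the present load is at most $\ell$, Lemma 4.3 makes every stage at least as loaded as in the equilibrium at level $l$. For $l<g$, that equilibrium holds fewer than $N$ nodes. The remaining nodes push the load strictly above $l$. This gives a contraction in a high $L^m$ norm.

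**Lemma 4.4.** *If $1/B\le N/W_K\le B$, then $\|(\min(g,\ell)-G)^+\|_2=O(\delta)$.*

*Proof.* See Appendix D.

## 5 Performance Analysis of Fixed Backoff Tables

### 5.1 Accuracy of the Fixed Point

**Theorem 5.1.** *Suppose $1/B\le N/W_K\le B$, and let $g,p$ solve (1). If $g\le\ell$, then*
$$\mathbb E|G-g|=O(\delta),\qquad \bar a_k=g\pi_k(p)+O(\delta),\qquad U=u(g)+O(\delta).$$
*If $g>\ell$, then $U\le u(\ell)+O(\delta)$. The constants depend on $N$ and the table only through $K$ and $B$.*

*Proof.* See Appendix E.

The condition on $N/W_K$ holds whenever $p$ is bounded away from $0$ and $1$, because $p^Kw_K\le\bar w(p)\le w_K$. It also holds for every efficient table.

**Lemma 5.2.** *For each $K$ there is $B$ with the following property. Let $\eta>0$, and let $W_0$ be sufficiently large in terms of $K,\varepsilon,\eta$. If the table is $\varepsilon$-efficient at $N$, then*
$$1/B\le N/W_K\le B,\qquad g\le\ell,\qquad g_--\eta\le g\le g_++\eta .$$

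*Proof.* See Appendix F.

This answers Q2 in our regime: no shape of table escapes the formula.

### 5.2 Throughput Guarantee over a Range of Densities

**Theorem 5.3.** *Let $R_K(\varepsilon)=\dfrac{g_+}{g_-}\Big(\dfrac{p_+}{p_-}\Big)^K$.*

*(a) If $1\le R<R_K(\varepsilon)$ and $\underline N$ is sufficiently large, some table with cap $K$ and $W_0\ge\sqrt{\underline N}$ is $\varepsilon$-efficient at every $N\in[\underline N,R\underline N]$.*

*(b) If $R>R_K(\varepsilon)$ and $W_0$ is sufficiently large, no table with cap $K$ is $\varepsilon$-efficient at two densities whose ratio is at least $R$.*

*Proof.* See Appendix F.

Since $\ln R_K(\varepsilon)=\Theta(K\sqrt\varepsilon)$, the minimax loss is $\Theta((\ln R/K)^2)$ when $\ln R/K$ is small. With the durations and the cap $K=8$ of [1], we get $R_8(0.5\%)\approx220$. So in the large-window limit, throughput alone gives little reason to learn the density.

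### 5.3 The Sharp Waiting Exponent

We measure a set $\mathcal N$ of densities on the logarithmic scale, by $\mu(\mathcal N)=\sum_{N\in\mathcal N}1/N$. The integers in $[\underline N,R\underline N]$ have measure at least $\ln R$.

**Lemma 5.4.** *There is $C_1$, depending only on $\varepsilon$, with the following property. Let $v\ge1$, and let $W_0$ be sufficiently large in terms of $K,\varepsilon,v$. Then the densities at which the table is $\varepsilon$-efficient and has $V\le e^v$ form a set of measure at most $v/\theta+C_1\sqrt v$.*

*Proof.* See Appendix G.

**Theorem 5.5.** *There is $C$, depending only on $\varepsilon$, such that the following hold for every $R\ge3$.*

*(a) Let $K$ be arbitrary, and let $W_0$ be sufficiently large in terms of $K,\varepsilon,R$. If a table is $\varepsilon$-efficient at every $N\in[\underline N,R\underline N]$, then at one of these densities*
$$V\ge R^\theta e^{-C\sqrt{\ln R}}.$$

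*(b) There are integers $c=\theta\ln R+O(1)$ and $K=O(\ln R)$ with the following property. For all large $\underline N$ there is an integer $b$, growing linearly with $\underline N$, such that the table $W_k=b(k+1)^c$, $0\le k\le K$, is $\varepsilon$-efficient and satisfies*
$$V\le R^\theta e^{C\sqrt{\ln R}}$$
*at every $N\in[\underline N,R\underline N]$.*

*Proof.* See Appendix H.

The lower bound concerns the median node, so it is not an effect of rare long delays. Its constant is independent of $K$, so extra stages do not help. For the durations of [1] and $\varepsilon=0.5\%$, the exponent is $\theta\approx3.9$. With a known density, $V$ is bounded by Proposition 3.1.

## 6 Practical Extension to Prompt-Based Optimizers

Now let an optimizer read a prompt $P$ before it chooses the table. The prompt may depend on $N$ in any random way, which includes the erroneous examples considered in [1]. Any private randomness of the optimizer is counted as part of $P$.

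We draw $N$ from $[\underline N,R\underline N]$ with probability proportional to $1/N$. Write $\operatorname{MI}(N;P)$ for the mutual information in bits. Predictions of network size were studied for one-shot contention resolution in [11]. Our bound combines Lemma 5.4 with Fano's method.

**Theorem 6.1.** *(a) Let $v\ge1$. Suppose the optimizer outputs tables with cap $K$ and with $W_0$ as large as Lemma 5.4 requires. If its output is $\varepsilon$-efficient with $V\le e^v$ with probability at least $\alpha$, then*
$$\operatorname{MI}(N;P)\ge\alpha\log_2\frac{\ln R}{v/\theta+C_1\sqrt v}-1 .$$

*(b) If $R^{1/L}\ge3$ and $\underline N$ is large, a prompt taking $L$ values suffices for $\varepsilon$-efficiency with $V\le R^{\theta/L}e^{C\sqrt{(\ln R)/L}}$ at every density in the range.*

*Proof.* See Appendix I.

For large $v\le\theta\ln R$, guaranteeing a waiting factor $e^v$ therefore takes $\log_2(\theta\ln R/v)+O(1)$ bits about the density. Each extra bit halves the waiting exponent.

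## 7 Conclusion

One backoff table can be nearly throughput-optimal over a wide range of densities. At some density in the range, it must then make the median node wait $R^{\theta+o(1)}$ times longer than necessary. Polynomial backoff attains this exponent. What learning the density buys is the removal of this wait.

The results have limits. They are stationary, and give no rate for tracking a changing density. They need a large initial window, so they exclude tables that let a single node capture the channel [10]. The threshold $1/7$, and with it Assumption 1, comes from our estimates, and we do not claim that it is sharp.

## Appendix A. Proof of Lemma 4.1

We use the Burkholder–Rosenthal inequality [12]. For martingale differences $\xi_i$ in a Hilbert space with $|\xi_i|\le3$, and for $m\ge2$,
$$\Big\|\sum\xi_i\Big\|_m\le C_m\Big(\Big\|\sum\mathbb E_{i-1}|\xi_i|^2\Big\|_{m/2}^{1/2}+1\Big).\tag{5}$$
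The constant does not depend on the dimension. For adapted real variables $0\le\xi_i\le3$, it implies
$$\Big\|\sum\xi_i\Big\|_m\le C_m'\Big(\Big\|\sum\mathbb E_{i-1}\xi_i\Big\|_m+1\Big).\tag{6}$$
We first order the draws by slot and node, and reveal each timer when it is drawn.

**(i)** The count $X_k(t)$ is a sum of indicators over draws, with compensator $a_k(t)$. So $\|X_k\|_m\le C(1+\|a_k\|_m)$ by (6). Also $\|a_k\|_m\le\|I_k\|_m$ by stationarity. Since $I_0\le1$ and $I_k\le X_{k-1}$ for $0<k<K$, induction settles all $k<K$.

For the last stage, let $H=W_Ka_K(t)$, the number of its draws in the preceding $W_K$ slots. Each timer exceeds $W_K/2$ with conditional probability at least $1/2$. A node draws at most two such timers in those slots. Hence (5) gives
$$\tfrac12\|H\|_m\le2N+C(\|H\|_m^{1/2}+1).$$
As $H\le NW_K$ is bounded, it follows that $\|H\|_m\le CN$. This bounds $a_K$, then $X_K$, and then $I_K\le X_{K-1}+X_K$.

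**(ii)** The count $n_k(t)$ is a sum of indicators with compensator $W_kF_kI_k(t)$. The conditional variances sum to at most $W_ka_k(t)$. Apply (5).

**(iii)** Consider a stage-$k$ draw $o$ with timer $\tau_o$, made in slot $t_o$. For $1\le t-t_o\le W_k$, put
$$\rho=W_k-(t-t_o)+1,\qquad q_o(t)=\mathbf 1\{\tau_o\ge t-t_o\}/\rho .$$
Put $q_o(t)=0$ for other $t$. In the stated range, $q_o(t)$ has conditional mean $1/W_k$ and second moment $1/(\rho W_k)$. Let $\Lambda_k(t)$ be the sum of $q_o(t)$ over stage-$k$ draws.

Suppose first that $|Q|=W_0$. The vector $(\Lambda_k(t)-a_k(t))_{t\in Q}$ is a sum of martingale differences of Euclidean norm at most $3$. Their conditional variances sum to at most
$$\sum_{t\in Q}\sum_{\rho=1}^{W_k}\frac{I_k(t-W_k+\rho-1)}{\rho W_k}.$$
By (i), this has $L^m$ norm at most $CW_0(1+\ln W_k)/W_k\le C'\ln W_0$. The same expression is the compensator of $\sum_o\sum_{t\in Q}q_o(t)^2$, in which each draw contributes at most $2$. So (5), (6) and Cauchy–Schwarz give
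$$\frac1{|Q|}\sum_{t\in Q}\Big(\sum_k|\Lambda_k(t)-a_k(t)|+\sum_oq_o(t)^2\Big)=\mathcal O(\delta).\tag{7}$$
A longer $Q$ is covered by at most $2|Q|/W_0$ such intervals, so (7) holds for it too.

Now use the coarser filtration that reveals only past attempts and stages. Given this history, the pending timers are independent, and each is uniform on the values not yet excluded. The attempts in slot $t$ are therefore independent, with probabilities $q_o(t)$.

Thus $X_k$ has conditional mean $\Lambda_k$. Replacing a Bernoulli$(q)$ variable by a Poisson$(q)$ variable costs at most $q^2$ in total variation. So, with $\Lambda=\sum_k\Lambda_k$, the conditional means of $Y_k$ and $\mathbf 1\{\text{idle}\}$ are within $\sum_oq_o^2$ of $\Lambda_ke^{-\Lambda}$ and $e^{-\Lambda}$. Both functions are $1$-Lipschitz in each coordinate. By (7), we may replace each $\Lambda_k$ by $a_k$ in the weighted average.

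The remaining martingale terms have $L^m$ norm $O(|Q|^{-1/2})$, by (5) and (i). For $X_k$, reveal the nodes of a slot one at a time and use $\|\Lambda_k\|_m\le\|X_k\|_m$.

Finally, $I_0=\sum_kY_k$, and the $X_k-Y_k$ colliding nodes enter stage $\min(k+1,K)$. This gives the claim for $I_k-J_k$. ∎

## Appendix B. Proof of Lemma 4.2

Take $t=0$. Put $Z=\sum_kn_k/W_k$, so that $Z\le G$. Put $\Delta_j=1/W_j-1/W_{j+1}\ge0$, which vanishes for $j\ge K$. Exchanging the order of summation gives
$$\sum_{j<K}\Delta_j\min(\Sigma_i,\Sigma_{j+1})=\sum_{k<i}W_k\sum_{k\le j<K}\Delta_j\le\min(i,K).\tag{8}$$

**Draws that leave the window.** The difference $a_k(0)-a_k(s)$ is at most the contribution to $a_k(0)$ of the oldest $\min(s,W_k)$ slots. It is therefore at most $a_k(0)$. For $k<K$ it is also at most $\min(s,W_k)/(eW_k)+\mathcal O(\delta)$, by Lemma 4.1(iii) and (3).

Combine these two bounds with the weights $W_k/W_{k+1}$ and $W_k\Delta_k$, which sum to one. Summing over $k$ and using (8),
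$$G(0)-G(s)\le\sum_{k\le K}\frac{W_k}{W_{k+1}}a_k(0)+\frac ie+\mathcal O(\delta).\tag{9}$$

**From load to occupancy.** Let $\alpha_k(x)=W_k^{-1}\sum_{x<r\le W_k}I_k(-r)$. This is nonincreasing in $x$, and $\alpha_k(x)\le a_k(-x)$. For $1\le r\le W_k$ we have
$$\omega_k(r)+\frac2{W_k}\sum_{1\le x<r}\omega_k(x)\ge1,$$
because the $r-1$ summands have average at least $1/2$. Hence
$$a_k(0)\le F_kI_k(0)+\frac2{W_k}\sum_{x=1}^{W_k}\omega_k(x)\alpha_k(x).$$
Multiply by $W_k/W_{k+1}\le1$, insert $1=\gamma(G(-x))+e^{-G(-x)}$, and use $\omega_k\le\omega_{k+1}$. This yields
$$\frac{W_k}{W_{k+1}}a_k(0)\le F_kI_k(0)+2F_{k+1}[\gamma(G)a_k](0)+\frac2{W_k}\sum_{x=1}^{W_k}\omega_k(x)\alpha_k(x)e^{-G(-x)} .$$
Summed over $k\le K$, the first two terms are at most $3Z(0)+\mathcal O(\delta)$, by Lemma 4.1(ii) and (2).

Write the third term as an integral over $z\in(0,1]$, with $x_k=\lceil zW_k\rceil$ and $\beta_k=\alpha_k(x_k)$. For $j\ge k$ we have $x_j\ge x_k$, so $\beta_j\le\alpha_j(x_k)\le a_j(-x_k)$. Thus $G(-x_k)\ge\beta_k+\dots+\beta_K$, and
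$$\sum_k\beta_ke^{-G(-x_k)}\le\sum_k\beta_ke^{-(\beta_k+\dots+\beta_K)}\le\int_0^\infty e^{-y}\,dy=1 .$$
Since $\omega_k(x_k)\le1-z+1/W_0$, the third terms sum to at most $1+2/W_0$. Therefore
$$\sum_{k\le K}\frac{W_k}{W_{k+1}}a_k(0)\le3Z(0)+1+\mathcal O(\delta).\tag{10}$$

**Occupancy falls slowly.** With $M_j=n_0+\dots+n_j$, we have $Z=N/W_K+\sum_{j<K}\Delta_jM_j$.

Only a stage-$j$ attempt can decrease $M_j$. So Lemma 4.1(iii) and (3) give $M_j(0)-M_j(s)\le\Sigma_i(1/e+\mathcal O(\delta))$. The same difference is at most
$$M_j(0)\le\sum_{k\le j}W_ka_k(0)\le\Sigma_{j+1}(1/e+\mathcal O(\delta)).$$
By (8),
$$Z(0)\le Z(s)+i/e+\mathcal O(\delta)\le G(s)+i/e+\mathcal O(\delta).$$
Substituting this into (10), and (10) into (9), proves the lemma. ∎

## Appendix C. Proof of Lemma 4.3

We may assume $l>0$. For $j\ge1$, put
$$z_j=4\ell+1+4j/e,\qquad \Pi_j=S(z_j)\prod_{i=0}^{j-1}7\tilde\gamma(\ell+i/e).$$
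Direct evaluation gives $S(\ell)<0.133$, $\Pi_1>0.140$, $\Pi_2>0.135$ and $\Pi_3>0.16$. For $j\ge3$ we have $\tilde\gamma(\ell+j/e)=2/3$, so $\Pi_{j+1}/\Pi_j\ge\frac{14}3e^{-4/e}>1$. Hence $\Pi_j\ge S(\ell)\ge S(l)$ for all $j$.

Every ratio $\tilde\gamma(y_i)/\gamma(l)$ with $i\le k$ is at least $1$, and also at least $7\tilde\gamma(y_i)$. If $y_0\le z_1$, unimodality gives $S(y_0)\ge\min(S(l),\Pi_1)=S(l)$, and the claim follows.

Otherwise $z_1<y_0\le z_{k+1}$. Write $y_0=z_j+4x$ with $1\le j\le k$ and $0<x\le1/e$. The hypothesis gives $y_i\ge\ell+x+(j-i)/e$ for $1\le i\le j$. Therefore
$$S(y_0)\prod_{i=1}^k\frac{\tilde\gamma(y_i)}{\gamma(l)}\ge S(z_j+4x)\prod_{i=0}^{j-1}7\tilde\gamma(\ell+x+i/e).$$
The right side is log-concave in $x$. It equals $\Pi_j$ at $x=0$. It equals $\Pi_{j+1}$ at $x=1/e$, because $7\tilde\gamma(\ell)=1$. So it is at least $S(l)$. ∎

## Appendix D. Proof of Lemma 4.4

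**Expansion along packet histories.** Define $\hat J_0=S(G)$ and $\hat J_{k+1}=\tilde\gamma(G)A_k\hat J_k$ for all $k\ge0$. Then $\hat J_k\le(2/3)^k$. By (2) and induction, $J_k\ge\hat J_k-\mathcal O(\delta)$ for $k<K$.

For the tail $\hat J_{\ge K}=\sum_{k\ge K}\hat J_k$, we compare
$$\hat J_{\ge K}=\tilde\gamma(G)\big(A_{K-1}\hat J_{K-1}+A_K\hat J_{\ge K}\big),\qquad J_K\ge\tilde\gamma(G)\big(A_{K-1}J_{K-1}+A_KJ_K\big)-\mathcal O(\delta).$$
By stationarity, $\|(\hat J_{\ge K}-J_K)^+\|_m$ is at most $2/3$ of itself plus $O(\delta)$. Hence $J_K\ge\hat J_{\ge K}-\mathcal O(\delta)$.

The operator $\Psi_k=A_k-(W_k/W_K)F_k$ has a nonnegative kernel. From (2) and $\sum_kn_k=N$,
$$G(0)-\frac N{W_K}=\sum_{k\le K}\Psi_kJ_k(0)+\mathcal O(\delta)\ge\sum_{k\ge0}\Psi_k\hat J_k(0)-\mathcal O(\delta).\tag{11}$$

Let $\tau_i$ be auxiliary independent uniform variables on $\{1,\dots,W_i\}$, and let $\mathbb E_\tau$ average over them alone. For fixed $k$, put $y_i=G(-\tau_i-\dots-\tau_k)$ for $i\le k$, and $y_{k+1}=G(0)$. Then
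$$\Psi_k\hat J_k(0)=\mathbb E_\tau\Big[\chi_k\,S(y_0)\prod_{i=1}^k\tilde\gamma(y_i)\Big],\qquad \chi_k=1-\frac{W_k}{W_K}\omega_k(\tau_k).$$
Here $0\le\chi_k\le1$ and $\mathbb E_\tau\chi_k=1-w_k/W_K$.

**Applying Lemma 4.3.** The times of $y_0$ and $y_i$ differ by $\tau_0+\dots+\tau_{i-1}\le\Sigma_i$. By Lemma 4.2, uniformly in the $\tau_i$,
$$\eta_k:=\sum_{i=1}^{k+1}(y_0-4y_i-1-4i/e)^+=(k+1)\,\mathcal O(\delta).$$

Let $g'=\min(g,\ell)$. Suppose $G(0)\le g'$, and take any $l\in[0,g']$. Replace $y_0$ by $\max(l,y_0-\eta_k)$, and replace $y_i$ by $\max(l,y_i)$ for $1\le i\le k$. The new values satisfy the hypotheses of Lemma 4.3. The product is $(2/3)^k$-Lipschitz in each variable, so
$$S(y_0)\prod_{i=1}^k\tilde\gamma(y_i)\ge S(l)\gamma(l)^k-(2/3)^k\Big(\eta_k+\sum_{i=0}^k(l-y_i)^+\Big).$$

Insert this into (11). Since $\sum_k(k+1)(2/3)^k=9$, we obtain
$$G(0)\ge l+\frac{N-l\,\bar w(\gamma(l))}{W_K}-9\,\mathbb E_\sigma\big(l-G(-\sigma)\big)^+-\mathcal E .\tag{12}$$
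Here $\sigma$ is an auxiliary lag, equal to $\tau_i+\dots+\tau_k$ with probability $(2/3)^k/9$ for each pair $0\le i\le k$. The error $\mathcal E\ge0$ is $\mathcal O(\delta)$ and does not depend on $l$.

We have $\bar w(\gamma(l))\le N/g'$ and $g'\le1$. So the fraction in (12) is at least $(g'-l)/B$.

**Contraction.** Put $D=(g'-G)^+$ and $l=g'-x$. Simultaneously for all $x\in[0,g']$,
$$D(0)\le(1-1/B)x+9\,\mathbb E_\sigma\big(D(-\sigma)-x\big)^++\mathcal E .$$
This also holds, trivially, when $G(0)>g'$.

Take $m=18B$ and the random value $x=(\mathbb E_\sigma D(-\sigma)^m)^{1/m}\le g'$. Convexity gives $y^m\ge mx^{m-1}(y-x)^+$ for $y\ge0$. Hence $\mathbb E_\sigma(D(-\sigma)-x)^+\le x/m$, which is also clear when $x=0$. Therefore
$$D(0)\le\Big(1-\frac1{2B}\Big)x+\mathcal E .$$
Stationarity gives $\|x\|_m=\|D\|_m$. So $\|D\|_2\le\|D\|_m\le2B\|\mathcal E\|_m=O(\delta)$. ∎

## Appendix E. Proof of Theorem 5.1

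If $g>\ell$, Lemma 4.4 lets us replace $G$ by $\max(G,\ell)$ in the formula (4) for $U$, at a cost of $O(\delta)$. Since $h$ increases on $[\ell,\infty)$, we get $U\le u(\ell)+O(\delta)$.

Now let $g\le\ell$. By Lemma 4.4, Lemma 4.1(i) and Cauchy–Schwarz,
$$\mathbb E[\gamma(G)a_k]\ge p\,\bar a_k-O(\delta).\tag{13}$$
With (4), this gives $\mathbb EG_k\ge p^k\,\mathbb EG-O(\delta)$. Hence
$$N=\sum_kw_k\bar a_k=\sum_k(w_k-w_{k-1})\,\mathbb EG_k\ge\bar w(p)\,\mathbb EG-O(\delta W_K).$$
Since $\bar w(p)=N/g\ge W_K/B$, we get $\mathbb EG\le g+O(\delta)$. Then
$$\mathbb E|G-g|=\mathbb E(G-g)+2\,\mathbb E(g-G)^+=O(\delta),$$
and (4) gives $U=u(g)+O(\delta)$.

Finally, $\bar a_0=S(g)+O(\delta)$ by (2). Together with (2) and (13), this gives $\bar a_k\ge g\pi_k(p)-O(\delta)$ for every $k$. The $\bar a_k$ sum to $g+O(\delta)$, so all these inequalities are equalities up to $O(\delta)$. ∎

## Appendix F. Proofs of Lemma 5.2, Proposition 3.1 and Theorem 5.3

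**Lemma 5.2.** Efficiency gives $P_s\ge s_0$, where $s_0>0$ depends only on the durations.

Given the observed history, the nodes attempt independently, each with probability at least $1/W_K$. So $P_s\le\Pr(\operatorname{Bin}(N,1/W_K)\le1)$. By Chebyshev's inequality this tends to zero as $N/W_K\to\infty$. Hence $N/W_K$ is bounded above, and (4) applies.

We have $\mathbb EG_0\ge P_s\ge s_0$. Restricting the expectation in (4) to the event $G_k\ge\frac12\mathbb EG_k$ gives
$$\mathbb EG_{k+1}\ge\tfrac12\,\mathbb EG_k\cdot\gamma\big(\tfrac12\,\mathbb EG_k\big)-O(\delta).$$
For large $W_0$, induction bounds $\bar a_K=\mathbb EG_K$ below by a positive constant depending on $K$. Since $N\ge w_K\bar a_K$, the ratio $N/W_K$ is bounded below as well.

Theorem 5.1 now applies. Since $u(\ell)<(1-\varepsilon)U^*$, it excludes $g>\ell$ for large $W_0$. It then gives $u(g)\ge(1-\varepsilon)U^*-O(\delta)$, which places $g$ within $\eta$ of $[g_-,g_+]$. ∎

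**Proposition 3.1.** The constant table has $g\to g^*$, so $U\to U^*$ by Theorem 5.1. Every node attempts within $W_0$ slots. The expected number of colliding attempts in those slots is
$$W_0(\mathbb EG-\bar a_0)=W_0gp+o(N)\le(2/7+o(1))N .$$
Hence $d\le W_0$ for large $N$.

A table with $U>U^*$ is $\varepsilon$-efficient. So Lemma 5.2 and Theorem 5.1 give $U\le U^*+O(\delta)$. ∎

**Theorem 5.3.** (a) Put $\phi(y)=y\gamma(y)^K$, and choose $g_-<g_1<g_2<g_+$ with $\phi(g_2)>R\phi(g_1)$. Take
$$W_k=\lceil\sqrt{\underline N}\,\rceil+k\quad(k<K),\qquad W_K=\lceil2\underline N/\phi(g_1)\rceil .$$
Then $y\,\bar w(\gamma(y))/\underline N\to\phi(y)/\phi(g_1)$. For large $\underline N$, the nominal loads of all densities in the range lie in a fixed compact subset of $(g_-,g_+)$. Theorem 5.1 gives efficiency.

(b) Let $N'\le N$ have nominal loads $g'\le g$. The polynomial $\bar w$ has nonnegative coefficients and degree at most $K$, so $N/N'\le\phi(g)/\phi(g')$. If the table is efficient at both densities, Lemma 5.2 bounds this by $\phi(g_++\eta)/\phi(g_--\eta)$. For small $\eta$ that is less than $R$. ∎

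## Appendix G. Proof of Lemma 5.4

Let $\mathcal N$ be the set in the statement. Associate $\lambda=\ln(1/p)$ with each $N\in\mathcal N$. By Lemma 5.2, for large $W_0$ all the nominal loads lie in $[g_-/2,\ell]$, and Theorem 5.1 applies to them. Moreover, all the values $\ln\lambda$ lie in an interval of length $1/\theta+1/v$.

Fix $N\in\mathcal N$ and put $j=\lceil v/\lambda\rceil$. A node that succeeds in slots $0,\dots,d-1$ either starts in a stage below $j$, or attempts from a stage at least $j$ during those slots. Therefore
$$\frac N2\le\sum_{k<j}w_k\bar a_k+d\sum_{k\ge j}\bar a_k ,$$
where both sums run over $k\le K$. Since $d\le e^vN$ and $p^j\le e^{-v}$, the last term is at most $(\ell+e^vO(\delta))N$. For large $W_0$ it follows that
$$g\sum_{k<j}\pi_k(p)w_k\ge N/4 .$$

Let $N'\le N$ also belong to $\mathcal N$, with parameters $g',p',\lambda'$. Then $p'\le p$, so $\pi_k(p')\ge(p'/p)^k\pi_k(p)$. Every $k<j$ satisfies $k\le v/\lambda$. Hence
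$$N'=g'\bar w(p')\ge\frac{g'}{4g}\,N\exp\Big(-v\,\frac{\lambda'-\lambda}{\lambda}\Big).\tag{14}$$

Divide the interval of values of $\ln\lambda$ into $r=\lceil\sqrt v\,\rceil$ equal parts. Within one part,
$$\frac{\lambda'-\lambda}\lambda\le\frac{1/\theta+1/v}r+O(r^{-2}).$$
A set of integers in $[N',N]$ has measure at most $1+\ln(N/N')$. By (14), each part therefore contributes at most $v/(\theta r)+O(1)$ to $\mu(\mathcal N)$. This constant depends only on $\varepsilon$. Summing over the $r$ parts proves the lemma. ∎

## Appendix H. Proof of Theorem 5.5

**(a)** Put $v=\theta\ln R-C_2\sqrt{\ln R}$ with $C_2>C_1\theta^{3/2}$. If $v\ge1$, then $v/\theta+C_1\sqrt v<\ln R$. By Lemma 5.4, some density in the range has $V>e^v$. If $v<1$, the claim holds with $C=C_2+2$, because $V\ge1/2$.

**(b)** The constants in $O(\cdot)$ and $\Theta(\cdot)$ below depend only on $\varepsilon$. Let $c$ be a large integer, and define
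$$\mathcal I=[\lambda_++1/c,\ \lambda_--1/c],\qquad x_\lambda=\Big\lceil\frac{c+1+4\sqrt{c+1}}\lambda\Big\rceil,\qquad K=x_{\lambda_+}+1 .$$
Let $W_k=b(k+1)^c$ for $k\le K$.

*Stage occupancy.* Fix $\lambda\in\mathcal I$, and write $p=e^{-\lambda}$, $g=-\ln(1-p)$ and $x=x_\lambda$. The function $\psi(y)=y^ce^{-\lambda y}$ is unimodal, with integral $\Phi=c!/\lambda^{c+1}$. By Stirling's bound, its maximum is at most $\lambda\Phi/\sqrt{2\pi c}\le\Phi/4$. Therefore
$$\Big|\sum_{j\ge1}\psi(j)-\Phi\Big|\le\frac\Phi4,\qquad \sum_{j>x}\psi(j)\le\int_x^\infty\psi\le\frac\Phi{16}.$$
The last step is Chebyshev's inequality for the Gamma$(c+1)$ distribution.

We have $\sum_{k\le K}\pi_k(p)W_k=\sum_{k\ge0}(1-p)p^kW_k$. The $k$-th term on the right equals $b(e^\lambda-1)\psi(k+1)$ for $k\le K$, and is at most that for $k>K$. So the stages $k<x$ carry at least $11/12$ of the sum. Also, the density that corresponds to $\lambda$ in (1) is
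$$n(\lambda):=g\,\bar w(p)=\Theta(b\,c!\,\lambda^{-c}).\tag{15}$$

*Throughput.* By (15), the values of $n$ at the two ends of $\mathcal I$ have ratio $\Theta(e^{c/\theta})$. Choose $c=\theta\ln R+O(1)$ so that this ratio is at least $2R$ for every $b$.

Let $b$ be the largest integer with $n(\lambda_--1/c)\le\underline N$. Since $n$ is affine in $b$ with positive coefficients, this value of $n$ is at least $\underline N/2$. Every density in the range therefore has $\lambda\in\mathcal I$.

The corresponding loads form a compact subset of $(g_-,g_+)$. The ratio $N/W_K$ is bounded above and below independently of $\underline N$. So Theorem 5.1 gives efficiency for large $\underline N$.

*Waiting time.* Let $\underline N\to\infty$, and let $k<x$, so that $k+1<K$. Consider the nodes that are in stage $k$ at time $0$ and whose next attempt collides. Their expected number is at most the expected number of colliding stage-$k$ attempts in $W_k$ slots. That is
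$$W_k\bar a_{k+1}=pW_k\bar a_k+o(N)\le\tfrac27\,w_k\bar a_k+o(N).$$
Hence the expected fraction of nodes that succeed within $W_{x-1}=bx^c$ slots is at least $\frac57\cdot\frac{11}{12}-o(1)>\frac12$. By (15),
$$V\le\frac{bx^c}N=O\Big(\frac{(\lambda x)^c}{c!}\Big)=O(e^{\lambda x})\le e^{c+O(\sqrt c)}\le R^\theta e^{C\sqrt{\ln R}} .$$
∎

## Appendix I. Proof of Theorem 6.1

(a) Put $q=(v/\theta+C_1\sqrt v)/\ln R$. The claim is trivial if $q\ge1$, so assume $q<1$.

Consider the event that the output table is $\varepsilon$-efficient at $N$ with $V\le e^v$. Under the joint law of $(N,P)$, it has probability at least $\alpha$. Under the product of the marginals, it has probability at most $q$, by Lemma 5.4. The data-processing inequality for relative entropy, applied to the indicator of this event, gives $\operatorname{MI}(N;P)\ge\alpha\log_2(1/q)-1$.

(b) Divide the range into $L$ intervals of ratio $R^{1/L}$. Let the prompt name the interval that contains $N$, and apply Theorem 5.5(b) to that interval. ∎
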